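# A One-Inequality Convergence Proof for the Transport-Extrapolated Proximal Gradient Method on the Stiefel Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yan and Chen introduced ATE-ManPG for minimizing $f+h$ over the Stiefel manifold, where $f$ has a Lipschitz gradient near the manifold and $h$ is finite and convex. For exact subproblem solutions and unrestricted backtracking, they proved stationarity of limit points and an $O(\varepsilon^{-2})$ iteration bound. They also proved a linear rate under two further hypotheses: a Kurdyka–Łojasiewicz (KL) inequality with exponent $1/2$ near the limit set, and a relative-error condition. We derive all three results, in the same setting, from one inequality between function values. The proof uses no optimality system for the subproblem, no multipliers, and no limits of subgradients. The same inequality shows that the linear rate holds under their KL hypothesis without the relative-error condition.

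**Keywords:** Stiefel manifold; proximal gradient method; convex model; Kurdyka–Łojasiewicz inequality; linear convergence

**MSC:** 90C30; 90C26; 65K05

## 1. Introduction

Let $\mathcal M=\mathrm{St}(n,r)=\{X\in\mathbb R^{n\times r}:X^\top X=I_r\}$. Sparse principal component analysis and related models lead to the problem

$$\min_{X\in\mathcal M}F(X):=f(X)+h(X).\tag{1}$$

Throughout, $f$ has an $L$-Lipschitz gradient on a neighborhood of $\mathcal M$, and $h:\mathbb R^{n\times r}\to\mathbb R$ is convex.

The ATE-ManPG method of Yan and Chen [1] adds safeguarded momentum and an adaptive proximal parameter to the manifold proximal gradient method (ManPG) of Chen, Ma, So, and Zhang [2]. The main result of [1] consists of its Theorems 1–3, on stationarity, complexity, and linear convergence. This paper gives a simpler proof of that result.

### 1.1. Motivation and Related Work

**Proofs through optimality conditions.** The proof in [1] follows the descent scheme of [2]. It obtains descent from the first-order condition of the subproblem. For stationarity, it introduces Lagrange multipliers, bounds them, extracts convergent subsequences of multipliers and subgradients, and uses outer semicontinuity of $\partial h$. Yu, Zeng, and Pong [3] prove stationarity in the same way for a related method on the sphere.

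**KL analysis on manifolds.** The subproblem supplies a subgradient at a point off the manifold, while the KL inequality concerns points on it. The relative-error hypothesis of [1] bridges this gap. Huang and Wei [4] instead use a subproblem with the retraction inside $h$. He et al. [5] and Cui et al. [6] analyze related methods through the KL property of auxiliary functions.

**Proofs through model values.** We borrow several ideas:

- Proximal gradient inequalities with a free comparison point are classical [7].
- Model decrease serves as a stationarity measure in the line-search methods of [8,9].
- Passing to the limit in a minimality inequality is standard for surrogate methods [10].
- Drusvyatskiy, Ioffe, and Lewis [11] show that a small model decrease yields a nearby, nearly stationary point. This is the closest precedent for our Theorem 4.
- Davis, Drusvyatskiy, and Shi [12] combine proximal points with tangent approximations of a manifold. Euclidean transfers of the KL inequality to envelopes and to model decrease appear in [13,14].

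### 1.2. Our Contributions

All results concern the exact iteration of Section 3, as do the theorems of [1].

1. **One inequality.** Lemma 1 compares an iteration with a convex model evaluated at an arbitrary matrix $W$. Its proof only compares function values.
2. **The three theorems.** Fixing $W$ and letting $k\to\infty$ gives stationarity (Theorem 1). Taking $W=0$ gives the complexity bound (Theorem 2) and, under the KL and relative-error hypotheses, the linear rate (Theorem 3).
3. **One hypothesis fewer.** A third choice of $W$ gives the linear rate from the KL hypothesis with exponent $1/2$ alone (Theorem 4). This step is not needed for the results of [1].

The backtracking estimate, the telescoping sum, and the final KL recursion are standard [1,2,15]. The saving is that they need no accompanying analysis of the subproblem's optimality system. No lemma of [1] or [2] is used.

## 2. Preliminaries

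We use the Frobenius inner product and norm. From convex analysis we need the following facts [16, Theorems 10.4, 23.4, 23.9, 24.7]. A finite convex function $g$ is Lipschitz on bounded sets. Its subdifferentials are nonempty and uniformly bounded on bounded sets. For a linear map $A$, one has $\partial(g\circ A)(x)=A^*\partial g(Ax)$.

The algorithm and the theorems depend only on $f$ near $\mathcal M$. After multiplying $f$ by a smooth cutoff equal to $1$ near $\mathcal M$, we may therefore assume that $\nabla f$ is bounded and $L_f$-Lipschitz on all of $\mathbb R^{n\times r}$, for some $L_f>0$.

### 2.1. Stiefel Manifold Geometry

The tangent space at $Y\in\mathcal M$ is $T_Y=\{V:Y^\top V+V^\top Y=0\}$. The orthogonal projection onto $T_Y$ and the polar retraction are

$$P_YW=W-\tfrac12Y(Y^\top W+W^\top Y),\qquad R_Y(V)=(Y+V)(I+V^\top V)^{-1/2}.$$

We need one well-known estimate:

$$\|R_Y(V)-Y-V\|\le\tfrac12\|V\|^2\qquad(V\in T_Y).\tag{2}$$

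To check it, put $S=(I+V^\top V)^{1/2}$. Then $Y+V=R_Y(V)S$ and $0\preceq S-I\preceq\frac12V^\top V$. The left side of (2) therefore equals $\|S-I\|\le\operatorname{Tr}(S-I)\le\frac12\|V\|^2$.

### 2.2. The ManPG Model

For $Y\in\mathcal M$ and **every** $W\in\mathbb R^{n\times r}$, define

$$m_Y(W):=f(Y)+\langle\nabla f(Y),P_YW\rangle+h(Y+P_YW).$$

Placing the projection inside the model removes the tangency constraint, and with it the multiplier. The model is convex in $W$ and continuous in $Y$, and

$$m_Y(0)=F(Y),\qquad \partial m_Y(0)=P_Y\big(\nabla f(Y)+\partial h(Y)\big).$$

In [1,2], $Y$ is called *stationary* when this last set contains $0$. Thus **$Y$ is stationary exactly when $0$ minimizes $m_Y$.**

Taylor's formula for $f$ gives

$$|F(Y+P_YW)-m_Y(W)|\le\tfrac{L_f}{2}\|W\|^2.\tag{3}$$

Let $\ell:=\sup\|\nabla f\|+\sup\{\|g\|:g\in\partial h(X),\ X\in\mathcal M\}$. The subgradient inequality at $X$ gives $F(X)\le F(U)+\ell\|X-U\|$ for all $X\in\mathcal M$ and $U\in\mathbb R^{n\times r}$. With $K:=(\ell+L_f)/2$, (2) and (3) then yield

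$$F(R_Y(V))\le F(Y+V)+\tfrac{\ell}{2}\|V\|^2\le m_Y(V)+K\|V\|^2\qquad(V\in T_Y).\tag{4}$$

Finally, every finite convex function $\varphi$ satisfies

$$\varphi(0)\le\varphi(W)+O(\|W\|^2)\ \text{ as }W\to0\quad\Longrightarrow\quad 0\text{ minimizes }\varphi.\tag{5}$$

Indeed, for fixed $W$ we have $\varphi(W)-\varphi(0)\ge(\varphi(\tau W)-\varphi(0))/\tau\ge-O(\tau)$ as $\tau\downarrow0$.

### 2.3. Kurdyka–Łojasiewicz Inequality

Let $s(X):=\operatorname{dist}(0,\partial m_X(0))$, which is the stationarity measure of [1]. The *KL inequality with exponent $1/2$* holds near a compact set $\Omega\subset\mathcal M$ at level $F^*$ if there are $\eta,\delta>0$ and a neighborhood $\mathcal U$ of $\Omega$ in $\mathcal M$ such that

$$F(X)-F^*\le\eta^2s(X)^2\qquad\text{for all }X\in\mathcal U\text{ with }F(X)<F^*+\delta.\tag{6}$$

The inequality is trivial when $F(X)\le F^*$, so this is the one-sided condition used in [1].

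## 3. The ATE-ManPG Algorithm

Fix $X_0\in\mathcal M$ and $\beta_{\max}>0$, and put $t_{\min}=1/L$ and $t_{\max}=10/L$. Iteration $k$ of the exact method, run without a stopping test, has three steps.

1. **Extrapolate.** Set $Y_0=X_0$. For $k\ge1$, set
$$Y_k=R_{X_k}\big(\beta_kP_{X_k}(\alpha_{k-1}V_{k-1})\big),\qquad\beta_k=\min\{k/(k+3),\beta_{\max}\}.$$
If $F(Y_k)>F(X_k)$, reset $Y_k=X_k$.
2. **Solve.** For a parameter $t_k\in[t_{\min},t_{\max}]$, let $V_k$ minimize $m_{Y_k}(V)+\|V\|^2/(2t_k)$ over $V\in T_{Y_k}$.
3. **Backtrack.** Set $X_{k+1}=R_{Y_k}(\alpha_kV_k)$, where $\alpha_k$ is the first $\alpha\in\{1,\frac12,\frac14,\dots\}$ with
$$F(R_{Y_k}(\alpha V_k))\le F(Y_k)-\frac{\alpha}{4t_k}\|V_k\|^2.\tag{7}$$

We allow any choice of $t_k$ in the interval, which covers the adaptive rule of [1].

## 4. Convergence Analysis

Write $d_k:=F(X_k)-F(X_{k+1})$. The safeguard and (7) give $F(X_{k+1})\le F(Y_k)\le F(X_k)$.

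### 4.1. The Comparison Inequality

**Lemma 1 (Comparison inequality).** *Backtracking always terminates, and there is $c>0$, depending only on $K$ and $t_{\max}$, such that for all $k$ and all $W\in\mathbb R^{n\times r}$,*

$$F(Y_k)+\frac{\|V_k\|^2}{2t_{\max}}\ \le\ m_{Y_k}(W)+\frac{\|W\|^2}{2t_{\min}}+c\,d_k.\tag{8}$$

**Proof.** Drop the index from $Y_k,V_k,t_k$, and let $D:=F(Y)-m_Y(V)$. Comparing $V$ with $P_YW$ in the subproblem gives

$$F(Y)+\frac{\|V\|^2}{2t}\le m_Y(W)+\frac{\|W\|^2}{2t}+D.$$

It remains to show $D\le c\,d_k$. By (4) and convexity of $m_Y$,

$$F(R_Y(\alpha V))\le F(Y)-\alpha D+K\alpha^2\|V\|^2\qquad(0\le\alpha\le1).\tag{9}$$

The choice $W=0$ above shows $D\ge\|V\|^2/(2t)$. So every trial $\alpha\le1/(4Kt_{\max})$ passes (7), and $\alpha_k\ge\bar\alpha:=\min\{1,1/(8Kt_{\max})\}$. Using (9) and then (7) at $\alpha=\alpha_k$,

$$\bar\alpha D\le d_k+K\alpha_k\|V\|^2\le(1+4Kt_{\max})\,d_k.$$

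Take $c=(1+4Kt_{\max})/\bar\alpha$. ∎

Setting $W=0$ in (8), and telescoping the $d_k$, we obtain

$$\|V_k\|^2\le2c\,t_{\max}\,d_k,\qquad\sum_{k\ge0}d_k\le F(X_0)-\min_{\mathcal M}F<\infty.\tag{10}$$

### 4.2. Global Convergence and Worst-Case Complexity

**Theorem 1 (Global convergence).** *The iteration of Section 3 satisfies $V_k\to0$ and $Y_k-X_k\to0$, and all limit points of $\{X_k\}$ are stationary for (1).*

**Proof.** By (10), $d_k\to0$ and $V_k\to0$. The vector retracted in Step 1 has norm at most $\|V_{k-1}\|$, so $Y_k-X_k\to0$ by (2). Let $X_{k_j}\to\bar X$. Fixing $W$ and passing to the limit in (8) along $k_j$ gives

$$m_{\bar X}(0)=F(\bar X)\le m_{\bar X}(W)+\frac{\|W\|^2}{2t_{\min}}.$$

By (5), $0$ minimizes $m_{\bar X}$. ∎

**Theorem 2 (Worst-case complexity).** *The iteration of Section 3 reaches $\min_{i<k}\|V_i\|\le\varepsilon$ within $k=O(\varepsilon^{-2})$ steps.*

**Proof.** By (10), $k\min_{i<k}\|V_i\|^2\le2c\,t_{\max}\big(F(X_0)-\min_{\mathcal M}F\big)$. ∎

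### 4.3. Linear Convergence Under the KL Condition

Let $\Omega$ be the set of limit points of $\{X_k\}$, and put $F^*:=\lim_kF(X_k)$ and $\Delta_k:=F(X_k)-F^*\ge0$. Since $\mathcal M$ is compact, $\Omega$ is compact and $\operatorname{dist}(X_k,\Omega)\to0$.

Assumption 1 of [1] bounds $s(X_{k+1})$ by $b_1\|V_k\|+b_2\|\alpha_kV_k\|$ for large $k$. Since $\alpha_k\le1$, it is equivalent to the existence of $b>0$ with

$$s(X_{k+1})\le b\|V_k\|\qquad\text{for all large }k.\tag{11}$$

**Theorem 3 (Conditional linear convergence).** *Suppose that the KL inequality (6) holds near $\Omega$ at level $F^*$ and that (11) holds. Then there are $k_0$, $C>0$, and $\rho\in(0,1)$ such that*

$$\Delta_{k+1}\le\rho\,\Delta_k,\qquad\|V_k\|\le C\rho^{(k-k_0)/2}\qquad(k\ge k_0).$$

*In particular, $\|V_k\|\le\varepsilon$ after $O(\log(1/\varepsilon))$ steps, and $\{X_k\}$ converges R-linearly to a stationary point.*

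**Proof.** For large $k$, (6) and (11) give $\Delta_{k+1}\le\eta^2b^2\|V_k\|^2$. By (10), there are $B>0$ and $k_0$ with

$$\Delta_{k+1}\le B\,d_k=B(\Delta_k-\Delta_{k+1})\qquad(k\ge k_0).\tag{12}$$

Take $\rho=B/(1+B)$. The bound on $V_k$ follows from (10) and $d_k\le\Delta_k$. By (2), $\|X_{k+1}-X_k\|=O(\|V_k\|+\|V_{k-1}\|)$, so the iterates converge R-linearly. Their limit is stationary by Theorem 1. ∎

This completes the proof of the three theorems of [1]. Their statements contain no explicit constants, and we have not optimized ours.

### 4.4. Removing the Relative-Error Condition

**Theorem 4 (Linear convergence under KL alone).** *If the KL inequality (6) holds near $\Omega$ at level $F^*$, then all conclusions of Theorem 3 hold, whether or not (11) does.*

**Proof.** It suffices to prove (12). We do so by applying (6) at a proximal point of $Y_k$.

Let $Y,Z\in\mathcal M$ and $W=Z-Y$. Expanding $Z^\top Z=I$ gives $Y^\top W+W^\top Y=-W^\top W$, so

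$$\|Z-(Y+P_YW)\|=\tfrac12\|W^\top W\|\le\tfrac12\|W\|^2.$$

Since $F$ is Lipschitz on bounded sets, (3) provides $\lambda>0$ such that

$$m_Y(Z-Y)+\frac{\|Z-Y\|^2}{2t_{\min}}\le F(Z)+\lambda\|Z-Y\|^2\qquad(Y,Z\in\mathcal M).\tag{13}$$

Let $Z_k$ minimize $F(Z)+2\lambda\|Z-Y_k\|^2$ over $\mathcal M$, and put $e_k:=\|Z_k-Y_k\|$. Minimality, followed by (8) with $W=Z_k-Y_k$ and (13), gives

$$F(Z_k)+2\lambda e_k^2\le F(Y_k)\le F(Z_k)+\lambda e_k^2+c\,d_k.$$

Hence

$$\lambda e_k^2\le c\,d_k,\qquad F(Y_k)\le F(Z_k)+2c\,d_k.\tag{14}$$

Next compare the minimizer $Z_k$ with $R_{Z_k}(P_{Z_k}W)$. By (2) and (4), as $W\to0$,

$$m_{Z_k}(0)\le m_{Z_k}(W)+4\lambda\langle P_{Z_k}(Z_k-Y_k),W\rangle+O(\|W\|^2).$$

By (5), $-4\lambda P_{Z_k}(Z_k-Y_k)\in\partial m_{Z_k}(0)$. Thus $s(Z_k)\le4\lambda e_k$.

Theorem 1 and (14) show that $Z_k-X_k\to0$. Also $F(Z_k)\le F(X_k)\to F^*$, so (6) applies at $Z_k$ for large $k$. With (14), it gives

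$$\Delta_{k+1}\le F(Y_k)-F^*\le16\eta^2\lambda^2e_k^2+2c\,d_k\le(16\eta^2\lambda+2)\,c\,d_k.$$

This is (12). ∎

**Remark 1 (Condition (11) can fail).** The following example, in the spirit of a Euclidean one in [11], shows that Theorem 4 covers more cases than Theorem 3. On the unit circle take $f=0$, $L=1$, $h(u,v)=|u-\frac35|$, and $x_*=(\frac35,\frac45)$. On a short arc around $x_*$, $F$ is comparable to the distance to $x_*$, and $s(u,v)=v$ except at $x_*$. So (6) holds near $x_*$ at level $0$.

At $Y=(u,v)\ne x_*$ close to $x_*$, the subproblem places $Y+V$ on the line $u=\frac35$. Thus $\|V\|=F(Y)/v$ and

$$0<F(R_Y(V))=\tfrac35\big(1-(1+\|V\|^2)^{-1/2}\big)\le\tfrac3{10}\|V\|^2.$$

The full step is accepted. The next extrapolation moves a distance comparable to $\|V\|$ from a point within $O(\|V\|^2)$ of $x_*$, so it raises $F$ and is rejected. By induction, any start $X_0\ne x_*$ close enough to $x_*$ gives $X_k\to x_*$ with $X_k\ne x_*$ for all $k$. Then $s(X_k)\to\frac45$ while $V_k\to0$, so (11) fails.

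## 5. Conclusions

The convergence theorems for exact ATE-ManPG follow from the single inequality (8). Stationarity is its limit as $k\to\infty$, and sufficient decrease is its case $W=0$. Evaluating it in the direction of a proximal point removes the relative-error hypothesis. The linear rate still requires the KL exponent $1/2$, which can fail for sparse PCA [1, Remark 1]. Inexact subproblem solutions are not treated here.
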